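\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\sig}[2]{\lceil #1\rfloor^{#2}}
\journal{arXiv.org}

\begin{document}
\begin{frontmatter}

\title{The optimal settling time for exact consensus of single-input single-output linear agents under disturbances of unknown amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when, and how fast, exact output consensus can be reached under disturbances of unknown amplitude. The agents are heterogeneous single-input single-output linear systems with a common relative degree $r$ and known control directions. They measure relative outputs on a directed graph with a spanning tree. The disturbances may be mismatched and range over any class closed under scaling and time shifts. We consider all finite-dimensional protocols that are locally bounded on an open domain which the solutions never leave. The infimum of their settling times equals the prediction horizon of the class, that is, the time after which the past size of the uncontrolled disagreement bounds its next values and first $r$ derivatives. Size is measured in $L^\infty$ in general, and in $L^1$ for protocols of linear growth. Every longer time is achieved with $r+2$ states per agent, one transmitted scalar and no disturbance model. For the version with linear growth, the error is at most proportional to the measurement noise, whatever the disturbance amplitude. For classes that are linear spaces, fixed-time consensus is possible if and only if the uncontrolled disagreement obeys a linear delay equation.
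\end{abstract}

\begin{keyword}
Multi-agent system \sep fixed-time consensus \sep mismatched disturbance \sep sliding mode control \sep internal model
\end{keyword}
\end{frontmatter}

\section{Introduction}
Vehicle formations, sensor networks and power grids all rely on agents that agree on a common output while each is pushed by its own disturbance. Winds and loads often have a recognisable shape, but their strength is rarely known beforehand. One would like agreement to be exact after a time that depends neither on the initial states nor on that strength.

Linear protocols give asymptotic consensus \citep{olfati}. Following the fixed-time theory of \citet{polyakov12}, \citet{parsegov} removed the dependence on the initial states by superlinear feedback. \citet{chen} found another mechanism,
\begin{equation}\label{osc}
\dot x=-\theta\sgn(x),\qquad \dot\theta=-\lambda\theta+\rho|x|,\qquad\theta(0)=0 .
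\end{equation}
For $\rho>\lambda^2/4$, the function $|x|$ follows a damped oscillator and vanishes within half a period. They applied this idea to single integrators and left high-order dynamics and mismatched disturbances open. A related oscillator design is due to \citet{ding}. Both works assume a known bound on the disturbance, and the scale-invariant feedback of \citet{pk} assumes a bound proportional to the initial state. Yet \eqref{osc} is unchanged when $(x,\theta)$ is multiplied by a positive constant, which suggests that the amplitude of a disturbance should not matter to it.

Unknown amplitudes have been treated in three ways. The first embeds a model of the signal generator in the controller \citep{francis,wieland}. The second uses a gain that diverges at a prescribed instant \citep{song}; such a law ends at that instant and is fragile under noise \citep{aldana}. The third adapts the gain of a sliding mode controller, using the error \citep{plestan}, the filtered input \citep{utkin,edwards} or a barrier function \citep{obeid}. These adaptive designs give either a residual error or a reaching time that depends on the data. Closest to the present work, \citet{oliveira18} assumed that a matched disturbance is dominated by a filtered version of its own past and built the relay gain from the filtered input. For higher relative degree, \citet{oliveira17} obtained the gain of an exact differentiator from a norm observer.

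These works give sufficient conditions. To our knowledge, it was not known which classes of unknown amplitude can be rejected exactly in fixed time, or how long this must take. We answer both questions for single-input single-output linear agents with a common relative degree and known control directions, on a directed graph with a spanning tree. The disturbance class is closed under scaling and time shifts, and the protocols are the finite-dimensional ones of Definition~\ref{defp}. The contributions are the following.
\begin{itemize}
\item The infimum of all settling times is identified with a prediction horizon, defined by an inequality for the uncontrolled system (Theorem~\ref{opt}). Fixed-time consensus is possible exactly when this horizon is finite.
\item A scale-invariant protocol built on the gain equation in \eqref{osc} achieves every time above the horizon, with no model of the disturbance (Theorem~\ref{main}). For single integrators on undirected graphs, a leaderless version follows the average (Theorem~\ref{avg}).
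\item The version with linear growth has an error bounded linearly by the noise and by the distance of the disturbance from the class (Theorem~\ref{noise}).
\item For classes that are linear spaces, the existence of a linear signal generator with delay is necessary and sufficient, and linear growth costs at most a factor two in time (Theorem~\ref{lin}).
\end{itemize}

\textbf{Notations:} In the directed graph $\mathscr G$ on $\{1,\dots,n\}$, agent $i$ receives information from the agents in $N_i$. The set $U_i$ consists of $i$ and all agents with a directed path to $i$. We write $s_+=\max(s,0)$ and $\sig{s}{a}=|s|^a\sgn(s)$, where $\sig{s}{0}=\sgn(s)$ and $\sgn(0)=[-1,1]$. The norm in $W^{r,\infty}$ is the sum of the $L^\infty$ norms of the derivatives of orders $0,\dots,r$. Differential relations hold almost everywhere.

\section{Problem Formulation}
Consider $n\ge2$ agents
\begin{equation}\label{sys}
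\dot x_i=A_ix_i+B_iu_i+\Delta_i,\qquad y_i=C_ix_i ,
\end{equation}
where $u_i$ and $y_i$ are scalars and the states $x_i$ may have different dimensions. The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] $C_iA_i^kB_i=0$ for $k<r-1$, and $b_i:=C_iA_i^{r-1}B_i\in[\underline b,\bar b]\subset(0,\infty)$.
\item[(A2)] Every agent is reachable from agent $1$.
\item[(A3)] $\Delta=(\Delta_1,\dots,\Delta_n)$ ranges over a nonempty set $\mathscr D$ of measurable, locally bounded signals on $[0,\infty)$. If $\Delta\in\mathscr D$ and $a,s\ge0$, then $a\Delta(s+\cdot)\in\mathscr D$.
\end{itemize}

The controller of an agent may use the time, its own state, and the controller states and relative outputs of its neighbours. The agents of $U_i$ therefore form a closed loop on their own.

\begin{definition}\label{defp}
Such controllers form a \emph{protocol} if, for each $i$, the controller states $q$ and inputs $u$ of the agents in $U_i$ obey
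\begin{equation}\label{incl}
(\dot q,u)\in\Phi(t,q,E),\qquad q(0)=q_0(E(0)),\qquad E=(y_j-y_1)_{j\in U_i}.
\end{equation}
Here $q$ is finite-dimensional and $q_0$ is continuous. The map $\Phi$ is upper semicontinuous, with nonempty compact convex values, on a domain that is open relative to $\{t\ge0\}$ and contains all initial points. The protocol has \emph{linear growth} if $q_0$ is constant and $\Phi$ is bounded by $M(t)(1+|q|+|E|)$ with $M$ locally bounded.

The protocol achieves \emph{fixed-time consensus with settling time} $T>0$ if, for all $i$, all $x(0)$ and all $\Delta\in\mathscr D$, every maximal solution exists on $[0,\infty)$ and satisfies $E(t)=0$ for $t\ge T$.
\end{definition}

This covers discontinuous laws in the sense of \citet{filippov}, adaptive and superlinear gains, and barrier functions. It excludes gains that diverge at a prescribed instant. It makes no demand on the zero dynamics of the agents.

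A \emph{free response} $f=(f_1,\dots,f_n)$ is the output of \eqref{sys} for $u=0$, any $x(0)$ and any $\Delta\in\mathscr D$. By (A3), shifts and nonnegative multiples of free responses are free responses. The uncontrolled disagreement upstream of agent $i$ is
\[
F_i=(f_j-f_1)_{j\in U_i}.
\]

\begin{definition}
Let $p\in\{1,\infty\}$. The \emph{prediction horizon} $H_p\in[0,\infty]$ is the infimum of all $H>0$ for which there is a constant $c$ such that, for every free response and every $i$, we have $F_i\in W^{r,\infty}[H,H+1]$ and
\begin{equation}\label{pred}
\|F_i\|_{W^{r,\infty}[H,H+1]}\le c\,\|F_i\|_{L^p[0,H]} .
\end{equation}
\end{definition}

Clearly $H_\infty\le H_1$. Only the size of the future is predicted in \eqref{pred}; its shape need not be determined by the past.

\begin{lemma}\label{shift}
If \eqref{pred} holds with $[H,H+h]$ in place of $[H,H+1]$ for one $h>0$, then it holds for every $h>0$, with a constant depending on $h$. In particular, it holds for every larger $H$.
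\end{lemma}
\begin{proof}
Apply the inequality to the shift of $f$ by $kh/2$. This bounds $F_i$ in $W^{r,\infty}[H+kh/2,H+kh/2+h]$ by its $L^p$ norm on $[0,H+kh/2]$. Consecutive intervals overlap, so induction on $k$ gives the claim.
\end{proof}

The next fact is the usual domination argument \citep{andrieu}.

\begin{lemma}\label{dom}
On a compact set, let $\varphi$ be upper semicontinuous and let $\psi\ge0$ be lower semicontinuous, both real-valued. If $\varphi<0$ wherever $\psi=0$, then $\max(\varphi-l\psi)<0$ for all large $l$.
\end{lemma}
\begin{proof}
The open sets $\{\varphi-l\psi<0\}$ increase with $l$ and cover the compact set.
\end{proof}

\section{A strategy for convergence under a varying gain}
Dividing a state by a gain $\theta$ adds the term $-(\dot\theta/\theta)\times\text{state}$ to its equation. For a gain as in \eqref{osc}, the ratio $\dot\theta/\theta$ is at least $-\lambda$ but has no upper bound. This section gives an output feedback that tolerates such a term.

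Let $J$ be the $r\times r$ matrix with ones on the superdiagonal and zeros elsewhere. Put $\beta=(0,\dots,0,1)^{\rm T}$, $G=\diag(r,\dots,1)$, $D_s=\diag(s^r,\dots,s)$ and
\[
\Gamma(s)=e^{-Js}\beta\beta^{\rm T}e^{-J^{\rm T}s},\qquad Q=\int_0^1\Gamma(s)\,ds,\qquad P^{-1}=\int_0^1(1-s)\Gamma(s)\,ds .
\]
Both $P$ and $Q$ are positive definite. Since $J\Gamma+\Gamma J^{\rm T}=-\Gamma'$ and $G\Gamma+\Gamma G=s\Gamma'+2\Gamma$, integration by parts gives
\begin{equation}\label{lmi}
PJ+J^{\rm T}P=P\beta\beta^{\rm T}P-PQP,\qquad PG+GP=PQP .
\end{equation}
By the second identity, each $\xi\ne0$ has a unique $R(\xi)>0$ for which $\omega(\xi)=D_{R(\xi)}^{-1}\xi$ satisfies $\omega^{\rm T}P\omega=1$, and $R$ is smooth away from zero. Set $R(0)=0$. For positive gains $l_0,\dots,l_r$, define
\[
\kappa(\xi)=-l_0\beta^{\rm T}P\omega(\xi),\qquad g(s)=\big(l_k\sig{s}{1-k/r}\big)_{k=1}^r ,
\]
and $\kappa(0)=[-\bar\kappa,\bar\kappa]$, where $\bar\kappa=\sup_{\xi\ne0}|\kappa(\xi)|$. The feedback $\kappa$ is the implicit Lyapunov design of \citet{korobov} and \citet{pep}, and $g$ is the injection of the differentiator of \citet{levant}. Consider
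\begin{equation}\label{norm}
\left\{\begin{aligned}
\dot\xi&=J\xi+\beta v-a(t)\xi,\qquad v=b\,\kappa(\xi-\epsilon)+d(t),\\
\dot\epsilon&=J\epsilon+\beta v-g(\epsilon_1+\sigma(t))-a(t)\epsilon,
\end{aligned}\right.
\end{equation}
where $b\in[\underline b,\bar b]$, $|d|\le1$, $|\sigma|\le\bar\sigma$, and $a\ge-\lambda$ is integrable.

\begin{theorem}\label{core}
There are gains $l_0,\dots,l_r$ and a constant $c_0$, depending only on $r,\underline b,\bar b$, with the following property. For all $\lambda,\tau>0$ there is $\delta>0$ such that every solution $X=(\xi,\epsilon)$ of \eqref{norm} with $|X|\le\delta$ on an interval $[t',t'']$ satisfies
\[
|\xi_k(t)|+|\epsilon_k(t)|\le c_0\,\bar\sigma^{(r+1-k)/r}\qquad(t'+\tau\le t\le t'',\ 1\le k\le r).
\]
\end{theorem}

\begin{proof}
Give $\xi_k$ and $\epsilon_k$ the weight $r+1-k$, and give $\sigma$ the weight $r$. We construct a homogeneous Lyapunov function $V$ whose radial derivative $\nabla V(X)\cdot X$ is positive. Until the last step let $a=\sigma=0$. Time derivatives are maximised over all admissible values of the uncertain and set-valued terms, so they are upper semicontinuous. By homogeneity it suffices to check their sign on a sphere.

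\emph{Step 1: the controller.} Let $\epsilon=0$ and $\xi\ne0$. Implicit differentiation gives
\[
\dot R=\frac{\omega^{\rm T}P(J\omega+\beta v)}{\omega^{\rm T}PG\omega},\qquad
\nabla R\cdot\xi=\frac{R}{\omega^{\rm T}PG\omega}>0 .
\]
With $s=\beta^{\rm T}P\omega$, the first numerator is at most $\frac12s^2+|s|-\frac12\omega^{\rm T}PQP\omega-l_0\underline b s^2$ by \eqref{lmi}. Lemma~\ref{dom} provides $l_0$ that makes it negative. From now on $|v|\le\bar v:=\bar b\bar\kappa+1$.

\emph{Step 2: the differentiator.} We follow the recursion of \citet{andrieu}, see also \citet{cruz}, and keep track of the radial derivative. For $k=r,\dots,1$, consider the chain $(\epsilon_k,\dots,\epsilon_r)$ with input $|v|\le\bar v$. We construct an injection $g^k(\epsilon_k)$ and a positive definite $C^1$ function $W_k$ of degree $3r$ with negative time derivative and positive radial derivative away from zero.

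For $k=r$, take $g^r=(\bar v+1)\sgn$ and $W_r=|\epsilon_r|^{3r}$. For $k<r$, put
\[
\alpha=\frac{r-k}{r+1-k},\quad \gamma=\frac{3r}{r+1-k},\quad s=l\epsilon_k,\quad \bar s=\sig{\epsilon_{k+1}}{1/\alpha},
\]
and define $g^k(\epsilon_k)=\big(\sig{s}{\alpha},g^{k+1}(\sig{s}{\alpha})\big)$ and
\[
W_k=W_{k+1}+\mu Z,\qquad Z=\tfrac1\gamma|s|^\gamma-s\sig{\bar s}{\gamma-1}+\tfrac{\gamma-1}{\gamma}|\bar s|^\gamma .
\]
By Young's inequality, $Z\ge0$ with equality exactly at $s=\bar s$, and the radial derivative of $Z$ is at least $\frac12|s|^\gamma-c|\bar s|^\gamma$ for some $c$. The radial derivative of $W_{k+1}$ dominates a positive multiple of $|\bar s|^\gamma$, since both have degree $3r$. A small $\mu>0$, independent of $l$, thus makes the radial derivative of $W_k$ positive.

In the variables $(s,\epsilon_{k+1},\dots,\epsilon_r)$, the only term of $\dot W_k$ containing $l$ is
\[
-l\mu\big(\sig{s}{\gamma-1}-\sig{\bar s}{\gamma-1}\big)\big(\sig{s}{\alpha}-\sig{\bar s}{\alpha}\big).
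\]
It is negative unless $s=\bar s$. At nonzero points with $s=\bar s$ we have $\nabla Z=0$ and $\sig{s}{\alpha}=\epsilon_{k+1}$, so $\dot W_k<0$ by the induction hypothesis. Lemma~\ref{dom} provides $l$. The resulting $g^1$ has the form $g$.

\emph{Step 3: the full system.} By Steps 1 and 2 and Lemma~\ref{dom}, the $C^1$ function $R(\xi)^{3r}+l'W_1(\epsilon)$ has a negative time derivative for $X\neq0$ when $l'$ is large. Let $V$ be a large multiple of its root of order $3r$. Then $V$ has degree one and its time derivative has degree zero. By upper semicontinuity in $(X,\sigma)$ and homogeneity, there is $c_1$ such that, for $a=0$,
\[
\dot V\le-2\ \text{ when }V>c_1|\sigma|^{1/r},\qquad\text{and}\qquad 0\le\nabla V\cdot X\le c_1V .
\]
Choose $\delta$ so that $|X|\le\delta$ implies $V\le\min\{\tau,1/(\lambda c_1)\}$. For any $a\ge-\lambda$ we then have $\dot V\le-2+\lambda c_1V\le-1$ while $V>c_1\bar\sigma^{1/r}$. Hence $V\le c_1\bar\sigma^{1/r}$ on $[t'+\tau,t'']$. Finally, $|\xi_k|+|\epsilon_k|$ is at most a constant times $V^{r+1-k}$.
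\end{proof}

\section{Fixed-time consensus protocol}
Fix a spanning tree rooted at agent $1$, and let $\pi(i)\in N_i$ be the parent of $i\ne1$. Agent $i$ measures $e_i=y_i-y_{\pi(i)}+\nu_i$. The noise $\nu_i$ is zero until Section~\ref{secnoise}. The protocol is
\begin{equation}\label{pro}
\left\{\begin{aligned}
u_i&=\theta_i\,\kappa(z_i/\theta_i),\\
\dot z_i&=Jz_i+\theta_i\,g\big((e_i-z_{i1})/\theta_i\big),\\
\dot w_i&=-\lambda w_i+u_i,\\
\dot\theta_i&=-\lambda\theta_i+\rho m_i+\sum\nolimits_{j\in N_i}(\theta_j-\theta_i)_++\chi\frac{(\rho m_i)^2}{\theta_i-\rho m_i},
\end{aligned}\right.
\end{equation}
where $z_i\in\mathbb R^r$ and $m_i=|e_i|+|z_i|+|w_i|$. The root uses $u_1=w_1=m_1=0$ and runs only the last equation.

For $\chi=0$ the last term is absent and the domain is $\{\theta_i>0\text{ for all }i\}$. With a fixed initial controller state, this protocol has linear growth. For $\chi=1$ the domain is $\{\theta_i>\rho m_i\text{ for all }i\}$, and one may start from $z_i=0$, $w_i=0$, $\theta_i=1+\rho m_i$.

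\begin{theorem}\label{main}
Assume (A1)--(A3). Let $(p,\chi)=(1,0)$ or $(\infty,1)$, and let $T>H_p$ and $\lambda>0$. For all sufficiently large $\rho$, protocol \eqref{pro} achieves fixed-time consensus with settling time $T$, from every initial controller state in its domain.
\end{theorem}

\begin{proof}
The argument applies equally to the whole network and to each $U_i$. We first show that solutions are global. Always $\theta_i(t)\ge e^{-\lambda t}\theta_i(0)$, so for $\chi=0$ this follows from linear growth. For $\chi=1$, the function $\Theta=\max_i\theta_i$ satisfies $\dot\Theta\le\Theta$ whenever $\Theta\ge2\rho\max_im_i$. Hence
\[
\Theta(t)\le e^t\max\Big\{\Theta(0),\,2\rho\max_i\|m_i\|_{L^\infty[0,t]}\Big\}.
\]
The remaining equations have linear growth. By Gronwall's inequality, on bounded intervals all states are bounded and each $m_i$ is Lipschitz. The last term of \eqref{pro} then makes $\theta_i-\rho m_i$ increase whenever it is small, so the solution stays in a compact part of the domain.

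The protocol is time-invariant, the initial state is arbitrary and $\mathscr D$ is closed under shifts. It is therefore enough to prove consensus at time $T$. Fix $H\in(H_p,T)$ and put
\[
\tau=\frac{T-H}{2n},\qquad t_k=H+(n+k)\tau,\qquad \vartheta_i=\theta_i(t_0).
\]
Below, $c$ denotes constants independent of $\rho\ge1$ and of the solution. For later use we keep $\bar\nu=\max_j\|\nu_j\|_{L^\infty[0,T]}$ in Steps 1--3.

\emph{Step 1: the gains record the past.} The functions $\phi_j=e^{\lambda t}\theta_j$ satisfy $\dot\phi_j\ge\rho m_j\ge0$, and $\theta_j>\rho m_j$ if $p=\infty$. Thus, for $0\le s\le t\le T$,
\begin{equation}\label{g1}
\theta_j(s)+\rho\|m_j\|_{L^1[0,t]}+\rho\|m_j\|_{L^p[0,t]}\le c\,\theta_j(t).
\end{equation}
If $j\in N_k$, then $\dot\phi_k\ge\phi_j-\phi_k$, so $\phi_k(t+\tau)\ge(1-e^{-\tau})\phi_j(t)$. Following a path with fewer than $n$ edges gives
\begin{equation}\label{g2}
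\theta_j(H)\le c\,\vartheta_i\qquad(j\in U_i).
\end{equation}

\emph{Step 2: the past bounds the free response.} Define
\[
\tilde x_j=B_jw_j+\eta_j,\qquad \dot\eta_j=A_j\eta_j+(A_j+\lambda I)B_jw_j,\qquad\eta_j(0)=0 .
\]
Then $\dot{\tilde x}_j=A_j\tilde x_j+B_ju_j$, so $f_j=y_j-C_j\tilde x_j$ defines a free response. Moreover,
\begin{gather}
|\tilde x_j(t)|\le c\big(|w_j(t)|+\|w_j\|_{L^1[0,t]}\big),\label{xt}\\
f_j-f_{\pi(j)}=e_j-\nu_j-C_j\tilde x_j+C_{\pi(j)}\tilde x_{\pi(j)}.\label{edge}
\end{gather}
The tree path from $1$ to any $j\in U_i$ lies in $U_i$. Sum \eqref{edge} along it, and use \eqref{g1}--\eqref{xt} and then Lemma~\ref{shift}. This yields
\begin{equation}\label{free}
\|F_i\|_{L^p[0,H]}+\|F_i\|_{W^{r,\infty}[H,T]}\le c\,(\vartheta_i/\rho+\bar\nu).
\end{equation}

\emph{Step 3: the state is small relative to the gain.} Let $i\ne1$, $t\in[t_0,T]$ and $\rho^{-1/2}\le t_0$. By \eqref{g1}, some $s\in[t-\rho^{-1/2},t]$ has $m_i(s)\le c\rho^{-1/2}\theta_i(t)$. Integrating $|\dot z_i|+|\dot w_i|\le c(m_i+\theta_i)$ over $[s,t]$ and using \eqref{g1} again gives
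\[
|z_i(t)|+|w_i(t)|\le c\rho^{-1/2}\theta_i(t).
\]
Put $E_i=y_i-y_1=C_i\tilde x_i+f_i-f_1$ and $Y_i=(E_i,\dots,E_i^{(r-1)})$. By (A1), on $[H,T]$,
\begin{align*}
E_i^{(k)}&=C_iA_i^k\tilde x_i+(f_i-f_1)^{(k)}\qquad(k<r),\\
E_i^{(r)}&=b_iu_i+d_i,\qquad d_i=C_iA_i^r\tilde x_i+(f_i-f_1)^{(r)} .
\end{align*}
Together with \eqref{g1}, \eqref{xt} and \eqref{free}, this shows that
\begin{equation}\label{small}
|Y_i|+|z_i|+|d_i|\le c\,(\rho^{-1/2}\theta_i+\bar\nu)\qquad\text{on }[t_0,T].
\end{equation}

\emph{Step 4: convergence along the tree.} On $[t_0,T]$, the vector $X_i=(Y_i,Y_i-z_i)/\theta_i$ solves \eqref{norm} with
\begin{equation}\label{ident}
b=b_i,\qquad a=\dot\theta_i/\theta_i\ge-\lambda,\qquad d=d_i/\theta_i,\qquad \sigma=(\nu_i-E_{\pi(i)})/\theta_i ,
\end{equation}
where $E_1=0$. Now let $\bar\nu=0$. By \eqref{small}, a large $\rho$ ensures $|d|\le1$ and $|X_i|\le\delta$, with $\delta$ from Theorem~\ref{core}. If $E_{\pi(i)}=0$ on $[t_{k-1},T]$, then $\sigma=0$ there, and Theorem~\ref{core} gives $X_i=0$ on $[t_k,T]$. By induction, agents at depth $k$ agree with the root on $[t_k,T]$. All depths are less than $n$, and $t_n=T$.
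\end{proof}

\begin{remark}
The design uses little information about the agents and the disturbance.
\begin{itemize}
\item It requires $r$, $[\underline b,\bar b]$, a spanning tree and a large enough $\rho$. The threshold for $\rho$ depends in addition only on $n,\lambda,T,H$, bounds on the sizes and norms of the matrices, and the constant in \eqref{pred}. It does not depend on the amplitude.
\item After consensus the error carries no information about the disturbance, and the gain in \eqref{osc} would decay until consensus is lost. The filtered input $w_i$ prevents this. That use of the filtered input comes from \citet{utkin} and \citet{oliveira18}.
\item The control law is discontinuous. Adding an integrator at each input gives continuous inputs, provided that $T$ exceeds the horizon of the extended agents, whose relative degree is $r+1$.
\end{itemize}
\end{remark}

\section{Fixed-time average consensus protocol}
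For the single integrators $\dot x_i=u_i+\Delta_i$, $y_i=x_i$ studied by \citet{chen}, no root or tree is needed. On an undirected graph, consider
\begin{equation}\label{pro2}
u_i=\sum_{j\in N_i}(\theta_i+\theta_j)\sgn(x_j-x_i),\qquad m_i=|w_i|+\sum_{j\in N_i}|x_j-x_i| ,
\end{equation}
where every agent runs the last two equations of \eqref{pro} with $\chi=0$ and $\theta_i(0)>0$. The symmetric gain $\theta_i+\theta_j$ is taken from \citet{chen}. Solutions are in the sense of Filippov, so the two values of $\sgn$ on an edge are opposite.

\begin{theorem}\label{avg}
Let the agents be single integrators on a connected undirected graph, assume (A3), and let $T>H_1$ and $\lambda>0$. For all sufficiently large $\rho$, protocol \eqref{pro2} gives
\[
x_i(t)=\frac1n\sum_{j=1}^n\Big(x_j(0)+\int_0^t\Delta_j(s)\,ds\Big)\qquad(t\ge T,\ 1\le i\le n).
\]
\end{theorem}

\begin{proof}
Solutions are global by linear growth, and $\sum_iu_i=0$. As before, it is enough to show that $S=\max_ix_i-\min_ix_i$ vanishes at time $T$. Choose $H_1<H'<H<T$, keep the notation of the previous proof, and put $\vartheta=\min_i\vartheta_i$. Every $U_i$ is now the whole network. Steps 1 and 2 of that proof, with \eqref{pred} applied on the window $[0,H']$, give
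\[
\sum_j\|m_j\|_{L^1[0,H]}\le c\vartheta/\rho,\qquad |\Delta_j-\Delta_k|\le c\vartheta/\rho\quad\text{on }[H',T].
\]
Since $S\le\sum_jm_j$, some $s\in[H',H]$ has $S(s)\le c\vartheta/\rho$.

At almost every time, all agents attaining the maximum have the same derivative. Averaging their equations cancels the edges between them, and at least one edge leaves this set when $S>0$. The same holds for the minimum. Thus, on $[H',T]$,
\[
\dot S\le c\vartheta/\rho-\tfrac4n\min\nolimits_j\theta_j\qquad\text{while }S>0 .
\]
In particular $S(t_0)\le c\vartheta/\rho$. On $[t_0,T]$ all gains are at least $e^{-\lambda T}\vartheta$, so $S(T)=0$ for large $\rho$.
\end{proof}

\section{Fixed-time consensus in the presence of noise}\label{secnoise}
We return to protocol \eqref{pro} with $\chi=0$, and allow both noise and disturbances outside $\mathscr D$.

\begin{theorem}\label{noise}
Assume (A1)--(A3), and let $T>H_1$, $\lambda>0$ and $\chi=0$. For every sufficiently large $\rho$ there is a constant $K$ such that the following hold for all initial states with $\theta_i(0)>0$.
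\begin{itemize}
\item[(a)] For all measurable, locally bounded $\nu$ and $\Delta$, and all $t\ge T$,
\[
\max_{i,j}|y_i(t)-y_j(t)|\le K\Big(\|\nu\|_{L^\infty[t-T,t]}+\inf_{\Delta^0\in\mathscr D}\|\Delta(t-T+\cdot)-\Delta^0\|_{L^1[0,T]}\Big).
\]
\item[(b)] Let $\Delta\in\mathscr D$ and let $\nu$ be bounded. Suppose that each agent $i\ne1$ has asymptotically stable zero dynamics. Suppose also that, from some time on, its equation \eqref{sys} has a solution $x_i^*$ with output $y_1$ and bounded input $u_i^*$. Then
\[
\limsup_{t\to\infty}\max_i\theta_i(t)\le K\big(\|u^*\|_{L^\infty}+\|\nu\|_{L^\infty}\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Solutions are global by linear growth. We use the notation of Theorem~\ref{main}, and $K$ denotes constants that may depend on $\rho$.

(a) By time invariance, take $t=T$. The response of \eqref{sys} to $\Delta-\Delta^0$ from the zero state is bounded by $c\|\Delta-\Delta^0\|_{L^1[0,T]}$. Subtracting it from the states turns it into additional measurement noise. We may therefore assume $\Delta\in\mathscr D$.

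The vector $\Xi=(\eta_j,w_j,z_j,\theta_j)_{j\in U_i}$ satisfies $|\dot\Xi|\le K(|\Xi|+|F_i|+\bar\nu)$ by \eqref{edge}. By \eqref{g1} and \eqref{g2}, $|\Xi(s)|\le c\vartheta_i$ for some $s\in[0,H]$. Gronwall's inequality and \eqref{free} give
\begin{equation}\label{two}
e^{-\lambda T}\vartheta_i\le\theta_i\le K(\vartheta_i+\bar\nu)\qquad\text{on }[t_0,T].
\end{equation}
We claim that an agent $i$ at depth $k\ge1$ satisfies
\begin{equation}\label{acc}
|E_i|\le K\bar\nu,\qquad |Y_i|+|z_i|\le K\sum_{j=1}^r\bar\nu^{j/r}\theta_i^{1-j/r}\qquad\text{on }[t_k,T].
\end{equation}
If $\vartheta_i<\rho\bar\nu$, this follows at once from \eqref{small} and \eqref{two}. Otherwise \eqref{small} gives $|X_i|+|d_i|/\theta_i\le c\rho^{-1/2}$, so Theorem~\ref{core} applies for large $\rho$. By induction on the depth and \eqref{ident}, $|\sigma|\le K\bar\nu/\vartheta_i$ on $[t_{k-1},T]$. Multiply the conclusion of Theorem~\ref{core} by $\theta_i$ and use $\theta_i\le K\vartheta_i$. This proves \eqref{acc}, and hence (a).

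(b) Let now $\bar\nu=\|\nu\|_{L^\infty}$ and $\Theta=\max_i\theta_i$. By \eqref{acc}, time invariance and Young's inequality, for each $\varepsilon>0$ there is $K_\varepsilon$ with
\[
|Y_i|+|z_i|\le\varepsilon\Theta+K_\varepsilon\bar\nu,\qquad |e_i|\le K\bar\nu\qquad(t\ge T).
\]
The difference $x_i-x_i^*$ is undisturbed, with input $u_i-u_i^*$ and output $E_i$. In normal form, its internal state $\zeta_i$ obeys a stable linear equation driven by $Y_i$, and $E_i^{(r)}-b_i(u_i-u_i^*)$ is linear in $(Y_i,\zeta_i)$. Hence $v_i=w_i-E_i^{(r-1)}/b_i$ satisfies $\dot v_i=-\lambda v_i+u_i^*+L_i(Y_i,\zeta_i)$ with $L_i$ linear. So $w_i$ is the output of a stable linear system driven by $(u_i^*,Y_i)$.

Also $\dot\Theta\le-\lambda\Theta+\rho\max_im_i$, because the coupling term vanishes at a maximal gain. For a sufficiently late $t_*$, it follows that
\[
\sup_{[t_*,t]}\Theta\le K\varepsilon\sup_{[t_*,t]}\Theta+M\qquad(t\ge t_*),
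\]
where $K$ is independent of $\varepsilon$ and $M$ is independent of $t$. Choosing $K\varepsilon\le\frac12$ shows that $\Theta$ is bounded. The same estimates for upper limits, in which the initial states no longer appear, give (b).
\end{proof}

\section{The optimal consensus time}
We now show that no protocol can beat the horizon.

\begin{theorem}\label{opt}
Assume (A1)--(A3). The infimum of the settling times of all protocols in Definition~\ref{defp} is $H_\infty$. The infimum over protocols of linear growth is $H_1$. In each case, fixed-time consensus is possible if and only if the horizon is finite.
\end{theorem}

\begin{proof}
Theorem~\ref{main} gives the upper bounds. Conversely, let a protocol have settling time $T$, and fix $i$. For $j\in U_i$, write $y_j=f_j+C_j\tilde x_j$, where $f$ is the free response and now $\dot{\tilde x}_j=A_j\tilde x_j+B_ju_j$ with $\tilde x_j(0)=0$. In the variable $\Xi=(\tilde x,q)$, the closed loop becomes
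\[
\dot\Xi\in\Psi(t,\Xi,F_i(t)),\qquad \Xi(0)=\big(0,q_0(F_i(0))\big),
\]
where $\Psi$ has the same regularity as $\Phi$. The data enter only through the continuous signal $F_i$. For $t\ge T$, consensus forces
\begin{equation}\label{forced}
F_i=(C_1\tilde x_1-C_j\tilde x_j)_{j\in U_i}.
\end{equation}
By (A1), bounds on $\tilde x$ and $u$ on $[T,T+h]$ therefore bound $F_i$ in $W^{r,\infty}[T,T+h]$.

\emph{General protocols.} We use two standard facts about such inclusions \citep[\S\S7--8]{filippov}. If all solutions from a point exist on $[0,T]$, then their graphs fill a compact subset of the domain. A uniform limit in the domain of solutions with uniformly convergent inputs is a solution for the limiting input.

The signal $F_i=0$ arises from $x(0)=0$ and $\Delta=0$. The graphs of its solutions over $[0,T]$ thus fill a compact set $\mathcal K$. Choose a compact neighbourhood $\mathcal K'$ of $\mathcal K$, relative to $0\le t\le T$, and $\delta>0$ such that $\mathcal K'\times\{|F|\le\delta\}$ lies in the domain of $\Psi$.

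After reducing $\delta$, every solution with $\|F_i\|_{L^\infty[0,T]}\le\delta$ stays in $\mathcal K'$ up to time $T$. Otherwise there are solutions with inputs tending to zero that reach the boundary of $\mathcal K'$. Until they first do so they are uniformly Lipschitz, so a subsequence converges to a solution for $F_i=0$ that reaches this boundary. This contradicts the definition of $\mathcal K$.

For these small inputs, $u$ is uniformly bounded on $[0,T]$, and $(T,q(T),0)$ lies in a fixed compact subset of the domain of $\Phi$. After time $T$ we have $(\dot q,u)\in\Phi(t,q,0)$, whatever the disturbance does. Hence there is $h>0$, independent of the data, such that $u$ and $\tilde x$ are uniformly bounded on $[0,T+h]$. By \eqref{forced}, there is $M$ with
\[
\|F_i\|_{L^\infty[0,T]}\le\delta\quad\Longrightarrow\quad\|F_i\|_{W^{r,\infty}[T,T+h]}\le M .
\]
Free responses can be scaled, so $\|F_i\|_{W^{r,\infty}[T,T+h]}\le(M/\delta)\|F_i\|_{L^\infty[0,T]}$ for all of them. Lemma~\ref{shift} gives $H_\infty\le T$.

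\emph{Protocols of linear growth.} Here $|\dot\Xi|\le c(1+|\Xi|+|F_i|)$ on $[0,T]$, while $|\dot\Xi|+|u|\le c(1+|\Xi|)$ on $[T,T+1]$. Gronwall's inequality and \eqref{forced} give
\[
\|F_i\|_{W^{r,\infty}[T,T+1]}\le c\big(1+\|F_i\|_{L^1[0,T]}\big).
\]
Scaling removes the constant term, so $H_1\le T$.
\end{proof}

When the class is closed under linear combinations, the criterion becomes an equation.

\begin{theorem}\label{lin}
Assume (A1)--(A3), and let $\mathscr D$ be a linear space. Then $H_\infty$ is the infimum of all $H>0$ with the following property. For each $i$ there is a matrix $\mu_i$ of finite signed measures on $[0,H]$ such that every free response has $F_i\in W^{r,\infty}_{\rm loc}[H,\infty)$ and
\begin{equation}\label{delay}
F_i^{(r)}(t)=\int_{[0,H]}d\mu_i(s)\,F_i(t-s)\qquad(t\ge H).
\end{equation}
Moreover, $H_\infty\le H_1\le2H_\infty$.
\end{theorem}

\begin{proof}
Let \eqref{pred} hold with $p=\infty$. The signals $F=F_i$ form a linear space, and their regularity follows from Lemma~\ref{shift}. Let $\ell(F)$ be a fixed Banach limit, taken componentwise, of the bounded sequence $k\int_H^{H+1/k}F^{(r)}$. The map $\ell$ is linear and $|\ell(F)|\le c\|F\|_{L^\infty[0,H]}$. The Hahn--Banach and Riesz theorems give $\ell(F)=\int d\mu_i(s)F(H-s)$. Applying this to the shifts of $F$ proves \eqref{delay} at every Lebesgue point of $F^{(r)}$.

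Conversely, assume \eqref{delay} and let $\tau>0$. Put $Y=(F,\dots,F^{(r-1)})$ and $I=\|F\|_{L^1[0,H+\tau]}$. Equation \eqref{delay} implies
\[
\int_H^t|F^{(r)}|\le c\int_0^t|F|\qquad(t\ge H).
\]
The Sobolev inequality on $[H,H+\tau]$ then gives $|Y(H)|\le cI$. Consequently $|Y(t)|\le cI+c\int_H^t|Y|$, and Gronwall's inequality gives $|Y|\le cI$ on $[H,2H+\tau+1]$.

Insert this bound into \eqref{delay}. On $[H+\tau,H+\tau+1]$ we obtain $|F^{(r)}|\le c\|F\|_{L^\infty[0,H+\tau]}$. On $[2H+\tau,2H+\tau+1]$ the integral involves only times after $H$, so $|F^{(r)}|\le cI$. Thus $H_\infty\le H+\tau$ and $H_1\le2H+\tau$ for every $\tau>0$.
\end{proof}

\begin{remark}
Regulator theory starts from a linear signal generator and shows that a robust linear controller must contain a copy of it \citep{francis}. Theorem~\ref{lin} goes in the other direction. If a linear class can be rejected exactly in fixed time, then a linear generator \eqref{delay} of the disagreement exists. Protocol \eqref{pro} needs no copy of it, and its dimension is $r+2$ even when the generator is infinite-dimensional.
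\end{remark}

\section{Illustrative examples}
We compute the horizon for several classes. Except in Example~\ref{ex1}, the agents are single integrators.

\begin{example}[Unknown generators]\label{ex1}
Let the agents satisfy (A1). Let each $\Delta_i$ be the output of an arbitrary autonomous linear system of dimension at most $k$ and spectral radius at most $\Omega$. Every component of $F_i$ then solves a monic linear differential equation of a fixed order whose roots lie in a fixed disc. The pairs consisting of such an equation and a unit vector of initial data form a compact set. On it, the $L^1[0,H]$ norm of the solution is continuous and positive, and the $W^{r,\infty}[H,H+1]$ norm is bounded. Hence $H_1=0$. Mismatched sums of boundedly many sinusoids, with unknown amplitudes and unknown frequencies below $\Omega$, are thus rejected exactly in any prescribed time.
\end{example}

\begin{example}[Both bounds are needed]
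Let $\Delta_1=0$. If $\Delta_2$ can be a single sinusoid of arbitrary frequency $\omega$, then $f_2-f_1=\sin(\omega t)$, with the other differences zero, violates \eqref{pred} as $\omega\to\infty$. If instead $\Delta_2$ can be any finite sum of sinusoids with frequencies in $(0,\Omega]$, then the signals $f_2-f_1$ are dense in $C[0,H+1]$. Indeed, a measure annihilating them has an entire Fourier transform vanishing on an interval. They can therefore approximate a nonzero function that vanishes on $[0,H]$, and \eqref{pred} fails again. In both cases $H_\infty=\infty$, although every disturbance is bounded and analytic.
\end{example}

\begin{example}[Unknown periodic waveforms]
Let $\Delta_1=0$. Let every other $\Delta_j$ be periodic with some period at most $L$ and have Lipschitz constant at most $\Omega\|\Delta_j\|_{L^\infty}$, where $\Omega L>2$. Then
\[
H_\infty=H_1=L-2/\Omega .
\]
A train of triangular pulses with period $L$ and base $2/\Omega$ can vanish on $[0,L-2/\Omega]$, which gives the lower bound. Conversely, a nonzero waveform does not vanish within distance less than $1/\Omega$ of a peak of its modulus. So it cannot vanish on $[0,H]$ when $H>L-2/\Omega$. Periods may be taken in $[L/2,L]$, so the data with $|x_j(0)-x_1(0)|+\|\Delta_j\|_{L^\infty}=1$ form a compact set for locally uniform convergence. On this set $\|f_j-f_1\|_{L^1[0,H]}$ is continuous and positive, which proves \eqref{pred}.
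\end{example}

\begin{example}[Diffusive disturbances]
Fix $1\le\alpha_1<\alpha_2<\cdots$, and let each $\Delta_i$ be any finite linear combination of the functions $e^{-\alpha_kt}$. The components of $F_i$ are $\psi(e^{-t})$ with $\psi\in\operatorname{span}\{1,s^{\alpha_1},s^{\alpha_2},\dots\}$. If $\sum_k1/\alpha_k<\infty$, the Chebyshev- and Bernstein-type inequalities of \citet{borwein} give, for each $a\in(0,1)$, a constant $c$ with
\[
\|\psi\|_{L^\infty[0,1]}+\|\psi'\|_{L^\infty[0,a]}\le c\,\|\psi\|_{L^\infty[a,1]}
\]
on this span. Taking $a=e^{-H}$ gives $H_\infty=0$, and $H_1=0$ by Theorem~\ref{lin}. If the series diverges, the span is dense in $C[0,1]$ by M\"untz's theorem, so $H_\infty=\infty$. For instance, the spectrum $\alpha_k=k^2$ of a heat-conducting rod permits consensus in any prescribed time, while $\alpha_k=k$ permits it in no fixed time.
\end{example}

\begin{example}[The factor two is attained]
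Let $n=2$ and $\Delta_1=0$. Let $\Delta_2$ be any bounded measurable function on $[0,1]$, continued by $\Delta_2(t)=\int_{t-1}^t\Delta_2$. Then $F=f_2-f_1$ is an arbitrary Lipschitz function on $[0,1]$ and satisfies $\dot F(t)=F(t)-F(t-1)$ afterwards. Hence $H_\infty=1$ by Theorem~\ref{lin}. Now let $F$ be, on $[0,1]$, a triangular pulse of height one and width $\varepsilon$ centred at $s\in(0,1)$. Then $\|F\|_{L^1[0,2]}=O(\varepsilon)$, while $|\dot F(1+s)|=1+O(\varepsilon)$. Inequality \eqref{pred} with $p=1$ therefore fails for every $H<2$, and $H_1=2$.
\end{example}

\section{Conclusions}
For single-input single-output linear agents satisfying (A1)--(A3), exact fixed-time consensus by finite-dimensional protocols is governed by one inequality for the uncontrolled system. Its horizon is the infimum of the achievable settling times. The gain equation of \citet{chen}, supplemented by the filtered input, approaches the infimum among protocols of linear growth, and an added barrier term approaches the general infimum. Two questions remain open here:
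\begin{itemize}
\item finding the criterion for multivariable agents and for unequal relative degrees;
\item deciding which classes allow exact consensus with bounded internal states when the zero dynamics are unstable.
\end{itemize}

\end{document}
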